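# Near-Optimal Variance Reduction via Antithetic Markov Chains with Arbitrary Stopping Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Antithetic Markov chain sampling (AMCS) is known to be unbiased when its kernels and stopping rule are jointly symmetric, and to be no worse than importance sampling when the proposal is also locally uniform. We give a sampler that needs neither condition. It accepts any pair of transition densities, or an invertible map, together with a randomized, history-dependent stopping rule. It is unbiased and no worse per sample than importance sampling under every convex loss. If the rule visits $\delta$ points on average, then for a suitable scale parameter the sampler visits $O(\delta/\varepsilon)$ points. Its second moment on a nonnegative integrand is then within a factor $1+\varepsilon$ of the best nonnegative pathwise weighting of the rule's points, even a weighting that sees the whole infinite trajectory. We prove that the factor $1/\varepsilon$ and the scale parameter are both necessary.

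## 1 Introduction

The quantities of interest in this paper are an expectation and a normalizing constant,

$$\int h(x)\pi(x)\,dx \qquad\text{and}\qquad \int\hat\pi(x)\,dx ,$$

where $\pi\propto\hat\pi$ is a density on a Borel set $\mathcal X\subseteq\mathbb R^d$. Both have the form $\int g$. Importance sampling estimates this by averaging independent copies of $g(x_0)/\pi_0(x_0)$, where $x_0$ is drawn from a proposal $\pi_0$. Its variance is large when $g$ has peaks that the proposal rarely hits.

The AMCS method of Neufeld, Bowling and Schuurmans [10] searches for these peaks by running two Markov chains in opposite directions from $x_0$. A stopping rule ends unpromising chains early. The main theorem of [10] proves unbiasedness, but only under a symmetry condition that ties the rule to the kernels. This excludes rules as simple as "stop after ten steps without progress". The theorem also leaves open how much variance reduction is possible for the computation spent.

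We remove the symmetry condition and answer this question. Our *doubling sampler* has three properties.

1. It is unbiased and dominates importance sampling in convex order, with no symmetry or uniformity condition (Theorem 1).
2. On each problem, it comes within a factor $1+\varepsilon$ of the least second moment that the stopping rule permits, at $O(1/\varepsilon)$ times the rule's expected cost on that problem (Theorem 2 and Corollary 1). The constants do not depend on the dimension, kernels, rule or integrand.
3. The order of this trade-off cannot be improved (Theorem 3).

**Notation** We fix an integrable $f\ge0$ that guides the sampler, such as $\hat\pi$ or $|h|\pi$, and set $\mathcal Z\doteq\int f$. Intervals of indices consist of integers. We write $\mathbb V$ for variance, $\mathbb I\{\cdot\}$ for an indicator and $\mathbb E[\xi;A]$ for $\mathbb E[\xi\,\mathbb I\{A\}]$, and we take $0/0=0$.

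## 2 Background and Related Work

AMCS generates $x_1,x_2,\dots$ with a kernel $K_+$ and $x_{-1},x_{-2},\dots$ with a kernel $K_-$. Each chain stops at the first move rejected by its acceptance function, $A_+$ or $A_-$. If $J$ is the interval of accepted indices, the estimate is

$$Y_{AMCS}\doteq\frac1{|J|}\sum_{j\in J}\frac{f(x_j)}{\pi_0(x_0)}.\tag{1}$$

For a positive proposal, Theorem 1 of [10] states that this is unbiased if $J$ is almost surely finite and *joint symmetry* holds:

$$K_+(x,x')A_+(x,x')=K_-(x',x)A_-(x',x).\tag{2}$$

The comparison with importance sampling in [10] further assumes that $\pi_0$ is constant along trajectories.

Other methods allow more general dynamics but restrict the stopping. Sequential Monte Carlo samplers [4] and Markov snippets [2] use general forward and backward kernels for a fixed number of steps. Non-equilibrium importance sampling [12, 3] averages along a deterministic flow. Its full-orbit version is never worse than importance sampling, and suitable flows give zero variance [3]. NEO [15] is an unbiased version for invertible maps that uses a fixed window, possibly cut at the exit from a set. Orbital MCMC [9] truncates infinite orbits adaptively and accepts a small bias. Greedy importance sampling [13] gives a general condition on weights that ensures unbiasedness, and [14] adjusts such weights to lower the variance. To our knowledge, none of these works bounds the variance against the best weights for a general stopping rule while keeping that rule's expected cost.

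Several of our tools are borrowed. Random doubling comes from slice sampling [8] and the No-U-Turn sampler [6]. Weighting each point by its probability of generating the observed set is a Rao–Blackwell device found in adaptive cluster sampling [16], the balance heuristic [17] and dynamic Hamiltonian Monte Carlo [5]. Theorem 1 applies this device. We also use mass transport [1], randomized truncation [11] and the rent-or-buy principle [7]. The new ingredients are the continuation probability in Eq. (5), its analysis, and the lower bounds.

## 3 The Doubling Sampler

We let the kernels be sub-Markov, sending any missing mass to an absorbing state $\partial$.

**Definition 1.** *The kernels $K_+,K_-$ have* ratio *$\rho:\mathcal X^2\to(0,\infty)$ if*
$$K_-(x',dx)\,dx'=\rho(x,x')\,K_+(x,dx')\,dx .$$

Any two transition densities have ratio $K_-(x',x)/K_+(x,x')$, once moves whose reverse has density zero are redirected to $\partial$. A diffeomorphism $\Phi$ and its inverse have ratio $|\det\nabla\Phi(x)|$. On the integrands we impose only the usual support condition.

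**Assumption 1.** *The functions $f$ and $g$ are integrable and vanish wherever $\pi_0$ does.*

Let $\omega=(x_j)_{j\in\mathbb Z}$ be the unstopped trajectory from $x_0\sim\pi_0$. Define $D_0=1$ and $D_{j+1}=D_j\,\rho(x_j,x_{j+1})$ whenever both states lie in $\mathcal X$. Set

$$p_j\doteq D_j\pi_0(x_j),\qquad a_j\doteq D_jf(x_j),$$

with $D_j=p_j=a_j=0$ if $x_j=\partial$. Sums over a set $B$ are written $p(B)$ and $a(B)$. The shift $\sigma^i$ makes $x_i$ the starting point, which divides all these masses by $D_i$.

**Definition 2.** *A* stopping rule *is a random finite interval $J\ni0$ such that, for each $r\ge1$, the probability $\mathbb P(J\subseteq(-r,r)\mid\omega)$ is an evaluable function of $x_{-r},\dots,x_r$. Its cost is $\delta\doteq\mathbb E|J|$.*

This covers any terminating procedure that extends either chain or stops, with evaluable probabilities that depend on everything seen so far.

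Let $B_0=\{0\}$. Form $B_{k+1}$ by attaching $2^k$ indices to the left or right of $B_k$, according to an independent fair coin. The translates of $B_k$ by multiples of $2^k$ are the *blocks of level $k$*. These nested partitions form the *grid*. Its law is shift invariant, because the level-$k$ offset is uniform modulo $2^k$ and determines the lower levels. We write $\mathbb E_i$ and $\mathbb P_i$ for a run conditioned on the present trajectory and grid, shifted so that $i$ is the start. Terms with $p_i=0$ are omitted from sums over starts.

The rule enters the sampler through a random level $H$. Fix $\varepsilon\in(0,1]$ and define:

- $L$, the least $\ell\ge0$ with $J\subseteq(-2^\ell,2^\ell)$, so that $2^L\le2|J|$;
- $U\ge L$, the least $k$ with $(-2^L,2^L)\subseteq B_k$;
- $G\ge 0$, an independent integer with $\mathbb P(G\ge m)=q(m)\doteq\min\{1,\,2^{1-m/2}/\sqrt\varepsilon\}$;
- $H\doteq\min\{U,\,L+G\}$.

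Thus $H$ is the level at which a block covers the rule's window, randomly truncated when the grid is badly placed. For a block $B$ of level $k$, put

$$S_B\doteq\sum_{i\in B}p_i\,\mathbb P_i(H>k)=\sum_{i\in B}p_i\,\mathbb E_i\big[q(k+1-L);\,U>k\big].\tag{3}$$

The last integrand equals $1$ when $L>k$. By Definition 2, $S_B$ can therefore be computed from the points within distance $2^k$ of $B$.

Now fix a scale $\lambda>0$ and let $\tau_k\doteq\sqrt{\lambda2^k}$. Set $P_{\{i\}}=p_i$ and $Q_{\{i\}}=a_i$. For a block with halves $B'$ and $B''$, set

$$P_B\doteq c_{B'}P_{B'}+c_{B''}P_{B''},\qquad Q_B\doteq c_{B'}Q_{B'}+c_{B''}Q_{B''}.\tag{4}$$

Here, with $y_B\doteq Q_B/P_B$, the continuation probability of a level-$k$ block is

$$c_B\doteq\begin{cases}1,&\text{if } y_B>\tau_{k+1}/2\text{ or }P_B=0,\\ \min\{1,\,4S_B/P_B\},&\text{otherwise.}\end{cases}\tag{5}$$

The sampler thus continues whenever its estimate is large relative to the length already paid for. Otherwise it lets up to four times as much proposal mass continue as the rule asks for.

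**Algorithm 1** Doubling sampler (one sample)

1. Draw $x_0\sim\pi_0$ and set $k=0$.
2. Extend the chains to all indices within distance $2^k$ of $B_k$.
3. Compute Eqs. (3)–(5) for $B_k$ and its sub-blocks.
4. With probability $c_{B_k}$, increase $k$ by one and go to step 2.
5. Otherwise set $T=k$ and return Eq. (6).

Let $r_i(B)$ be the product of $c_{B'}$ over all blocks with $i\in B'\subsetneq B$. By Eq. (4), $P_B=\sum_{i\in B}r_i(B)p_i$ and $Q_B=\sum_{i\in B}r_i(B)a_i$. The estimate of $\int g$ is

$$Y_g\doteq\frac{1}{P_{B_T}}\sum_{i\in B_T}r_i(B_T)\,p_i\,\frac{g(x_i)}{\pi_0(x_i)}.\tag{6}$$

We abbreviate $Y\doteq Y_f=y_{B_T}$. As in [10], the cost $C$ is the number of points evaluated, so $C\le3\cdot2^T$. Arithmetic on stored points is not charged. Averaging $N$ independent runs divides the variance by $N$.

### 3.1 Unbiasedness

The first lemma turns statements about one block into statements about expectations.

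**Lemma 1.** *For every $k$ and every nonnegative random variable $\xi$ determined by a run,*
$$\mathbb E[\xi]=\mathbb E\Big[\frac1{p(B_k)}\sum_{i\in B_k}p_i\,\mathbb E_i[\xi]\Big].$$

(This is a change of starting point; see Appendix A.)

**Lemma 2.** *Algorithm 1 stops almost surely.*

(See Appendix B.)

**Theorem 1.** *Take any kernels with a ratio, any stopping rule, $\varepsilon\in(0,1]$ and $\lambda>0$. Under Assumption 1,*
$$\mathbb E[Y_g]=\int g\qquad\text{and}\qquad \mathbb E[\phi(Y_g)]\le\mathbb E\big[\phi\big(g(x_0)/\pi_0(x_0)\big)\big]$$
*for every convex $\phi:\mathbb R\to[0,\infty)$. In particular, the variance per sample never exceeds that of importance sampling.*

*Proof.* A change of start multiplies $P_B$, $Q_B$ and $S_B$ by a common factor, so it changes neither $c_B$ nor the value returned at $B$. A run from $i\in B$ stops at $B$ with probability $(1-c_B)r_i(B)$. Eq. (6) is an average with weights proportional to $p_ir_i(B)$. For $B$ of level $k$, Jensen's inequality therefore gives

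$$\sum_{i\in B}p_i\,\mathbb E_i[\phi(Y_g);T=k]\le\sum_{i\in B}p_i\,\mathbb P_i(T=k)\,\phi\Big(\frac{g(x_i)}{\pi_0(x_i)}\Big).$$

Apply Lemma 1 and sum over $k$, using Lemma 2. For $g\ge0$ and $\phi(t)=|t|$ the display is an equality, which proves unbiasedness. Signed $g$ follows by linearity. ∎

### 3.2 Variance Analysis

We now compare $Y$ with other ways of using the rule $J$. The only constraint on a competitor is that runs confined to an interval cannot claim more of the integral than the interval contains.

**Definition 3.** *A random variable $Y^*\ge0$, defined jointly with $(\omega,J)$, is* admissible *if $\mathbb E[Y^*]=\mathcal Z$ and, almost surely, every finite interval $B$ satisfies*
$$\sum_{i\in B}p_i\,\mathbb E_i[Y^*;\ i+J\subseteq B]\le a(B).\tag{7}$$
*We write $m^*$ for the infimum of $\mathbb E[(Y^*)^2]$ over admissible $Y^*$.*

The grid and $G$ are taken independent of $(\omega,J,Y^*)$. An admissible estimator need not be computable. It may depend on the whole trajectory and on complete knowledge of $f$ and $\pi_0$.

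**Lemma 3.** *An unbiased $Y^*\ge0$ is admissible in each of the following cases.*

*(a) $Y^*=p_0^{-1}\sum_j\alpha_ja_j$, where the random weights $\alpha_j\ge0$ vanish outside $J$ and $\sum_i\mathbb E_i[\alpha_{j-i}]\le1$ whenever $a_j>0$.*

*(b) $Y^*=Y_{AMCS}$ and Eq. (2) holds.*

*(c) Trajectories almost surely repeat no state of $\mathcal X$, and $Y^*$ is the output of a sampler that reads the integrand only on $J$. With the kernels held fixed, this sampler stays nonnegative and unbiased when each $f(x_j)$ is replaced by $\tilde f(\sigma^j\omega)$, for any $0\le\tilde f(\omega)\le f(x_0)$. Here unbiased means having mean $\mathbb E[\tilde f(\omega)/\pi_0(x_0)]$.*

(See Appendix C.)

Case (a) is the weight condition of [13], stated along a trajectory. It includes importance sampling ($\alpha_0=1$) and $n$-step sequential Monte Carlo with kernels $K_\pm$ and no resampling ($\alpha_n=1$). It also includes NEO with window weights $\varpi$, for which $\alpha_j=\varpi_jp_0/\sum_l\varpi_{j-l}p_l$.

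For a deterministic map, $\tilde f$ is an ordinary integrand. If the map has no periodic points, case (c) then covers *every* nonnegative sampler, linear or not, that is unbiased for all integrands.

The difficulty is that the best weight for a point depends on every start that can reach it, and those starts may be arbitrarily far away. To compare $Y$ with an admissible $Y^*$, we first adapt $Y^*$ to the grid by setting

$$W\doteq Y^*\,\mathbb I\{H=U\}/q(U-L).$$

The central step is the following inequality.

**Lemma 4.** $\ \mathbb E[Y^2]\le\mathbb E\big[\max\{W^2,\,2\tau_HW\}\big].$

(The proof is an induction over blocks with a quadratic invariant; see Appendix D.)

The next two lemmas bound the effect of the grid and the cost.

**Lemma 5.** *We have $\mathbb E[\max\{W^2,2\tau_HW\}]\le(1+\varepsilon)\mathbb E[(Y^*)^2]+32\lambda\delta$ and $\mathbb E[2^H]\le4\delta\log_2(64/\varepsilon)$.*

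**Lemma 6.** $\ \mathbb E[2^T]\le16\,\mathbb E[2^H]+16\,\mathbb E[Y^2]/\lambda.$

(Both are proved in Appendix E.)

Together they give our main result.

**Theorem 2.** *In the setting of Theorem 1,*
$$\mathbb E[Y^2]\le(1+\varepsilon)\,m^*+32\lambda\delta,\qquad \mathbb E[C]\le192\,\delta\log_2\frac{64}{\varepsilon}+\frac{48\,\mathbb E[Y^2]}{\lambda}.$$

*Proof.* For the first bound, combine Lemmas 4 and 5 and take the infimum over $Y^*$. For the second, combine Lemmas 5 and 6 with $C\le3\cdot2^T$. ∎

An estimator that is admissible for a smaller interval $J'\subseteq J$ is also admissible for $J$. One sampler therefore competes with all rules that stop earlier. For the threshold rule of [10], it competes with all higher thresholds at once.

### 3.3 Parameterization

The scale $\lambda$ is the price of one evaluation, measured in units of variance. It can be set from a target for the second moment.

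**Corollary 1.** *Suppose $\delta<\infty$, let $v\ge m^*$ be positive and finite, and set $\lambda=\varepsilon v/(32\delta)$. Then*
$$\mathbb E[Y^2]\le(1+2\varepsilon)v,\qquad \mathbb E[C]\le5760\,\delta/\varepsilon .$$

*Proof.* Substitute into Theorem 2, using $\log_2(64/\varepsilon)\le6/\varepsilon$ and $1+2\varepsilon\le3$. ∎

Take $\varepsilon=1$ and $v=m^*$. For every admissible $Y^*$ with $\mathbb V(Y^*)\ge\mathcal Z^2$, which is the usual situation for peaked integrands, we obtain

$$\mathbb E[C]\,\mathbb V(Y)=O\big(\delta\,\mathbb V(Y^*)\big).$$

This is a guarantee for the cost-adjusted variance that [10] measures experimentally. By Theorem 2, misjudging $\lambda$ by a factor $t\ge1$ in either direction costs a further factor $O(t)$. Theorem 1 holds for every $\lambda$, so it also holds when $\lambda$ comes from an independent pilot run.

## 4 Analytical Evaluation

### 4.1 Lower Bounds

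A *trajectory sampler* draws $x_0\sim\pi_0$ and extends the trajectory one adjacent point at a time, observing $x_j$, $\pi_0(x_j)$ and $f(x_j)$. It returns a nonnegative estimate $\hat Y$ that is unbiased for every problem $(\pi_0,f)$ satisfying Assumption 1. It may depend in any way on the kernels, the rule and fixed constants.

**Theorem 3.** *For every integer $\kappa\ge1$, each of the following holds for some deterministic kernels and stopping rule.*

*(a) There is a finite family of problems with common values of $\delta$ and $m^*$ such that every trajectory sampler has, on some member, $\mathbb E[C]>\kappa\delta$ or $\mathbb E[\hat Y^2]\ge(1+\frac1{64\kappa})\,m^*$.*

*(b) Every trajectory sampler has $\mathbb E[C]>\kappa\delta$ or $\mathbb E[\hat Y^2]>\kappa m^*$ on some problem with $\delta\le2$.*

(See Appendix F.)

By part (a) and Corollary 1, the best guaranteed second-moment ratio at a large cost factor $\kappa$ is $1+\Theta(1/\kappa)$, even when $\delta$ and $m^*$ are known. By part (b), no constant-factor guarantee is possible without some problem-dependent input such as $\lambda$.

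### 4.2 An Integrand with Two Modes

Let $\pi_0$ be uniform on $[0,1)$, let $n\ge4$ and put $\eta=4^{-n}$. Choose disjoint intervals $I_0$ of length $1/2$, $I_1,\dots,I_n$ of length $\eta$, and $I_*$ of length $1/(4n)$. Let $f=1/\eta$ on $I_n$, $f=4n$ on $I_*$ and $f=0$ elsewhere, so that $\mathcal Z=2$. The kernel $K_+$ maps $I_j$ affinely onto $I_{j+1}$ for $j<n$, and $K_-$ is its inverse. All other moves go to $\partial$. Define the *work* of an estimator as its expected cost times its second moment.

**Proposition 1.** *On this problem:*

*(a) AMCS has work at least $2^n$, for any jointly symmetric kernels and acceptance functions on $[0,1)$.*

*(b) With the kernels above, every admissible estimator whose interval $J$ is determined by $x_0$ has work at least $n^2$. This includes NEO with any window and full-orbit averaging.*

*(c) With the kernels above and a suitable rule and scale, Algorithm 1 has work $O(n)$.*

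(See Appendix G.)

## 5 Conclusion

Joint symmetry is not needed for unbiased antithetic chain sampling, and imposing it can cost an exponential factor. A stopping rule can be designed purely to find peaks. The doubling sampler then supplies nearly optimal weights for a constant multiple of the rule's expected cost.

The guarantee has limits. The constants are large and have not been optimized. The factor $1+\varepsilon$ applies to the second moment rather than to the variance. For $|g|\le f$ we have $|Y_g|\le Y$, but Theorem 2 takes no account of cancellation between signs. Finally, for stochastic kernels, the comparison class need not contain estimators that integrate analytically over other trajectories.

## Appendix

### A Proof of Lemma 1

Let $\mu$ be the measure on trajectories and grids obtained by giving $x_0$ the measure $dx$ in place of $\pi_0$. For $j\ge1$, applying Definition 1 $j$ times gives, on $\mathcal X^{j+1}$,

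$$D_j\,dx_0\prod_{l=0}^{j-1}K_+(x_l,dx_{l+1})=dx_j\prod_{l=0}^{j-1}K_-(x_{l+1},dx_l).$$

Extend both sides by $K_-$ from $x_0$ and by $K_+$ from $x_j$. Since the grid is shift invariant, every $\psi\ge0$ satisfies

$$\int D_j\,(\psi\circ\sigma^j)\,d\mu=\int\mathbb I\{x_{-j}\ne\partial\}\,\psi\,d\mu.\tag{8}$$

Exchanging the two kernels gives Eq. (8) for $j<0$, and $j=0$ is trivial.

Take $\psi=\pi_0(x_0)\,\mathbb E_0[\xi]\,\mathbb I\{-j\in B_k\}\,p_{-j}/p(B_k)$. Then

$$D_j\,(\psi\circ\sigma^j)=\pi_0(x_0)\,\mathbb I\{j\in B_k\}\,p_j\,\mathbb E_j[\xi]/p(B_k).$$

Summing Eq. (8) over $j$ proves the lemma. Applied to the indicator of a null event, the lemma also shows that almost sure properties hold from every start $i$ with $p_i>0$. ∎

### B Proof of Lemma 2

For a block of level $k$, Eq. (5) and $Q_B\le a(B)$ give

$$\sum_{i\in B}p_i\,\mathbb P_i(T>k)=c_BP_B\le4S_B+2a(B)/\tau_{k+1}.$$

Lemma 1 with $\xi=f(x_0)/\pi_0(x_0)$ shows that $\mathbb E[a(B_k)/p(B_k)]=\mathcal Z$. Applying it to the other terms gives

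$$\mathbb P(T>k)\le4\,\mathbb P(H>k)+2\mathcal Z/\tau_{k+1}.$$

This tends to zero because $H\le L+G<\infty$. ∎

### C Proof of Lemma 3

(a) A run from $i$ returns $p_i^{-1}\sum_j\alpha_{j-i}a_j$, and only indices $j\in B$ contribute when $i+J\subseteq B$. The left side of Eq. (7) is thus at most $\sum_{j\in B}a_j\sum_i\mathbb E_i[\alpha_{j-i}]\le a(B)$.

(b) By Eq. (2), moves redirected to $\partial$ would have been rejected anyway, and the other moves satisfy $\rho(x,x')A_-(x',x)=A_+(x,x')$. Fix an interval $I$ of indices whose states lie in $\mathcal X$. The probability $\mathbb P_i(i+J=I)$ is a product of acceptance factors and two rejection factors. Moving the start from $i$ to $i+1$ within $I$ replaces $A_+(x_i,x_{i+1})$ by $A_-(x_{i+1},x_i)$ and changes nothing else. Hence $D_i\,\mathbb P_i(i+J=I)$ is the same for all $i\in I$.

Eq. (1) has the form in (a) with $\alpha_j=\mathbb I\{j\in J\}/(|J|D_j)$, and

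$$\sum_i\mathbb E_i[\alpha_{j-i}]\le\sum_{I\ni j}\sum_{i\in I}\frac{D_i\,\mathbb P_i(i+J=I)}{|I|\,D_j}=\sum_{I\ni j}\mathbb P_j(j+J=I)\le1 .$$

(c) Fix $B$, a subset $B^\circ\subseteq B$, and disjoint rational boxes indexed by $B^\circ$. Let $\mathcal E$ be any measurable set of trajectories on which $x_i$ lies in its box for $i\in B^\circ$ and $x_i=\partial$ for $i\in B\setminus B^\circ$. The sets $\sigma^i\mathcal E$, $i\in B^\circ$, are disjoint. Let $\tilde f(\omega)$ equal $f(x_0)$ on their union and $0$ elsewhere.

A run on a trajectory in $\sigma^i\mathcal E$ with $i+J\subseteq B$ reads the same values under $f$ and $\tilde f$. All other runs return nonnegative values. Unbiasedness for $\tilde f$ and Eq. (8) therefore give

$$\int_{\mathcal E}\sum_{i\in B}p_i\,\mathbb E_i[Y^*;i+J\subseteq B]\,d\mu\le\int\tilde f\,d\mu=\int_{\mathcal E}a(B)\,d\mu<\infty .$$

The set $\mathcal E$ is arbitrary subject to the box constraints, and countably many choices of boxes cover all trajectories without repeated states. So Eq. (7) holds almost surely. ∎

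### D Proof of Lemma 4

We may assume that the right side is finite. For a block $B$ of level $k$, define

$$F_B\doteq\sum_{i\in B}p_i\,\mathbb E_i[Y^2;T\le k],\qquad F_B^-\doteq\sum_{i\in B}p_i\,\mathbb E_i[Y^2;T<k],$$

$$\Gamma_B\doteq\sum_{i\in B}p_i\,\mathbb E_i\big[\max\{W^2,2\tau_HW\};H\le k\big],\qquad O_B\doteq a(B)-\sum_{i\in B}p_i\,\mathbb E_i[W;H\le k].$$

Then $F_B=F_B^-+(1-c_B)P_By_B^2$. Averaging over $G$ gives $\mathbb E_i[W;H\le k]=\mathbb E_i[Y^*;U\le k]$. Since $U\le k$ implies $i+J\subseteq B$, Eq. (7) shows that $O_B\ge0$.

Let $\chi_k(z)\doteq z^2\,\mathbb I\{z>\tau_k\}$. We prove by induction on $k$ that, for all $z\ge0$,

$$F_B^-+2Q_Bz-P_Bz^2\le\Gamma_B+2O_B\max\{z,\tau_k\}-S_B\,\chi_k(z),\tag{9}$$

$$F_B+c_B(2Q_Bz-P_Bz^2)\le\Gamma_B+2O_B\max\{z,\tau_{k+1}\}-S_B\,\chi_{k+1}(z).\tag{10}$$

We use the following inequality for $w\ge0$, which is immediate in each of the cases $z>\tau_k$ and $z\le\tau_k$:

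$$2w\max\{z,\tau_k\}-\chi_k(z)\le\max\{w^2,2\tau_kw\}.\tag{11}$$

*Eq. (9) at level 0.* For $B=\{i\}$, the left side is at most $2a_i\max\{z,\tau_0\}-p_i\chi_0(z)$. Substitute $a_i=O_B+p_i\mathbb E_i[W;H=0]$ and $p_i=S_B+p_i\mathbb P_i(H=0)$, and apply Eq. (11) with $w=W$ on $\{H=0\}$.

*Eq. (9) at level $k\ge1$.* Add Eq. (10) for the two halves. By Eq. (4), the left sides sum to the left side of Eq. (9). On the right, substitute

$$O_{B'}+O_{B''}=O_B+\sum_{i\in B}p_i\,\mathbb E_i[W;H=k],\qquad S_{B'}+S_{B''}=S_B+\sum_{i\in B}p_i\,\mathbb P_i(H=k).$$

By Eq. (11), the terms with $H=k$ contribute at most $\Gamma_B-\Gamma_{B'}-\Gamma_{B''}$. This gives Eq. (9).

*Eq. (9) implies Eq. (10).* If $c_B=1$, use $O_B\ge0$, $\tau_{k+1}\ge\tau_k$ and $\chi_{k+1}\le\chi_k$.

If $c_B<1$, then $y_B\le\tau_{k+1}/2$ and $c_BP_B=4S_B$. The left side of Eq. (10) equals

$$F_B^-+P_By_B^2-4S_B(z-y_B)^2 .$$

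Eq. (9), evaluated at $y_B$, bounds the first two terms by $\Gamma_B+2O_B\tau_{k+1}$. Also $4(z-y_B)^2\ge\chi_{k+1}(z)$, because $z>\tau_{k+1}$ implies $y_B<z/2$. This proves Eq. (10) and completes the induction.

At $z=0$, Eq. (10) reads $F_B\le\Gamma_B+2\tau_{k+1}O_B$. Since $U<\infty$ almost surely, $\mathbb E[W]=\mathcal Z$. Lemma 1 then gives $\mathbb E[O_{B_k}/p(B_k)]=\mathbb E[W;H>k]$, and hence

$$\mathbb E[Y^2;T\le k]\le\mathbb E\big[\max\{W^2,2\tau_HW\};H\le k\big]+2\tau_{k+1}\mathbb E[W;H>k].$$

On $\{H>k\}$ we have $\tau_{k+1}\le\tau_H$, so the right side is at most $\mathbb E[\max\{W^2,2\tau_HW\}]$. Let $k\to\infty$. ∎

### E Proofs of Lemmas 5 and 6

*Lemma 5.* Condition on $(\omega,J,Y^*)$ and write $y=Y^*$. The interval $(-2^L,2^L)$ has fewer than $2^{L+1}$ adjacent pairs. The level-$k$ partition separates each pair with probability $2^{-k}$. Hence $\mathbb P(U-L\ge m)\le4\cdot2^{-m}$ for $m\ge1$, and $R\doteq2^{U-L}$ satisfies $\mathbb P(R>t)\le4/t$ for all $t>0$.

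With $q=q(U-L)$, the average of $\max\{W^2,2\tau_HW\}$ over $G$ is

$$\max\{y^2/q,\ 2\tau_Uy\}\le y^2/q+y\,(2\tau_U-y)_+ .$$

Since $1/q=\max\{1,\sqrt{\varepsilon R}/2\}$, averaging over the grid gives

$$\mathbb E[1/q]=1+\int_1^\infty\mathbb P(R>4t^2/\varepsilon)\,dt\le1+\varepsilon .$$

Since $\tau_U^2=\lambda2^LR$, for $y>0$ we also have

$$y\,\mathbb E(2\tau_U-y)_+=y\int_y^\infty\mathbb P\Big(R>\frac{t^2}{4\lambda2^L}\Big)dt\le16\lambda2^L .$$

The first claim now follows from $2^L\le2|J|$.

For the second, $\mathbb P(H-L\ge m)\le4\cdot2^{-m}q(m)$. Comparison with an integral gives

$$\sum_{m\ge1}q(m)\le\log_2(4/\varepsilon)+2/\ln2\le\log_2(32/\varepsilon).$$

Under the same conditioning, therefore,

$$\mathbb E[2^{H-L}]=1+\sum_{m\ge1}2^{m-1}\,\mathbb P(H-L\ge m)\le1+2\log_2(32/\varepsilon)\le2\log_2(64/\varepsilon).$$

Multiply by $2^L\le2|J|$ and take expectations. ∎

*Lemma 6.* Let $B$ have level $k\ge1$ and $y_B<\tau_k/4$. Its halves with estimate above $\tau_k/2$ together contribute at most $2Q_B/\tau_k\le P_B/2$ to $P_B$. Any other half $B'$ contributes at most $4S_{B'}$. Hence $P_B\le8(S_{B'}+S_{B''})$, and Lemma 1 gives

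$$\mathbb P(T=k,\ Y<\tau_k/4)\le8\,\mathbb P(H\ge k).$$

When $Y\ge\tau_T/4$ we have $2^T\le16Y^2/\lambda$. Thus

$$\mathbb E[2^T]\le1+16\,\mathbb E[Y^2]/\lambda+8\sum_{k\ge1}2^k\,\mathbb P(H\ge k),$$

and the last sum equals $2\,\mathbb E[2^H]-2$. ∎

### F Proof of Theorem 3

Let $\mathcal X=[-2,-1)\cup[0,n+1)$. The kernels move $x$ to $x\pm1$, or to $\partial$ if that leaves $\mathcal X$, so $\rho=1$. The rule takes $n$ negative steps from a start in $[n,n+1)$, and otherwise has $J=\{0\}$. In every problem below, $\pi_0$ vanishes on $[1,n)$ and $f$ vanishes outside $[0,1)$.

Consider starts $x\in[0,1)$ with $f(x)=\pi_0(x)>0$ and $\pi_0(x+n)=0$. Let $\beta(x)$ be the probability that the sampler reaches $x+n$. Let $u(x)$ and $u'(x)$ be the contributions to $\mathbb E[\hat Y^2\mid x_0=x]$ from runs that do not and do reach it, respectively. Neither $\beta$ nor $u$ changes if $\pi_0(x+n)$ is made positive.

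Deleting $f$ on a set $\mathcal E$ of such starts lowers the integral by $\int_{\mathcal E}\pi_0$. Almost surely it affects only runs that start in $\mathcal E$. Unbiasedness and nonnegativity therefore force $\mathbb E[\hat Y\mid x_0=x]\ge1$ for almost every such $x$. By Cauchy–Schwarz,

$$1\le\sqrt{(1-\beta)u}+\sqrt{\beta u'}.\tag{12}$$

(a) Let $n=16\kappa$ and split $[0,1)$ into equal cells $I_1,\dots,I_n$. In problem $r$, let $\pi_0=n/(n+1)$ on $[0,1)\cup(n+I_r)$, and let $f=\pi_0$ on $[0,1)$. Then $\delta=1+n/(n+1)<2$, and by symmetry $m^*$ does not depend on $r$. The estimator equal to $1/2$ on $I_r\cup(n+I_r)$ and to $1$ on the rest of $[0,1)$ is admissible. So

$$m^*\le\frac{n-1/2}{n+1}.$$

Suppose $\mathbb E[C]\le\kappa\delta$ on every member. Since $\mathbb E[C]\ge n\int_0^1\beta$, we get $\int_0^1\beta\le1/8$. Applying Cauchy–Schwarz to Eq. (12) gives

$$u+\Big(1-\frac1n\Big)u'\ge\Big(1+\frac\beta{n-1}\Big)^{-1}\ge1-\frac\beta{n-1}.$$

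Each $x$ lies outside $I_r$ for $n-1$ values of $r$. The average of $\mathbb E[\hat Y^2]$ over $r$ is therefore at least

$$\frac n{n+1}\int_0^1\Big(1-\frac\beta{n-1}\Big)\ge\frac{n-1/4}{n+1}\ge\Big(1+\frac1{4n}\Big)m^* .$$

(b) Let $n=8\kappa^2$ and $b=4\kappa$. First take $\pi_0=1/2$ on $[-2,-1)\cup[0,1)$ and $f=1/2$ on $[0,1)$. Here $\delta=1$ and $m^*\le1/2$. If the sampler meets both bounds on this problem, then $\int_0^1\beta\le2\kappa/(n+1)$ and $\int_0^1u'\le\kappa$, so $\int_0^1\sqrt{\beta u'}\le1/2$. Eq. (12) then gives $\int_0^1u\ge1/4$. Some interval $I\subseteq[0,1)$ of length $1/(bn)$ therefore has $\int_Iu\ge|I|/4$.

Now take $f=1/2$ on $I$ and zero elsewhere. Let $\pi_0=1/2$ on $[0,1)$ and $\pi_0=b/2$ on $n+I$, with the remaining mass on $[-2,-1)$. Then $\delta=3/2$. The estimator equal to $1/(1+b)$ on $I\cup(n+I)$ and zero elsewhere is admissible, so $m^*\le|I|/(2+2b)$. Runs from $I$ that do not reach $n+I$ are unchanged. Hence

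$$\mathbb E[\hat Y^2]\ge\tfrac12\int_Iu\ge|I|/8>\kappa m^*. \qquad∎$$

### G Proof of Proposition 1

(a) Apply the unbiasedness theorem of [10] to the integrand $f^{4/3}$, keeping the kernels and acceptance functions fixed. Using $\sum t_j^{4/3}\le(\sum t_j)^{4/3}$ and then Hölder's inequality,

$$\eta^{-1/3}\le\int f^{4/3}=\mathbb E\Big[\frac1{|J|}\sum_{j\in J}f(x_j)^{4/3}\Big]\le\mathbb E\big[|J|^{1/3}Y_{AMCS}^{4/3}\big]\le\delta^{1/3}\,\mathbb E[Y_{AMCS}^2]^{2/3}.$$

Since $\delta\ge1$, the work is at least $\eta^{-1/2}=2^n$.

(b) Let $B$ increase to $\mathbb Z$ in Eq. (7) and integrate. This shows that the starts in any measurable union of orbits contribute to $\mathbb E[Y^*]$ at most the integral of $f$ over that union. Because $\mathbb E[Y^*]=\mathcal Z$, equality holds. In particular $\mathbb E[Y^*;x_0\in I_*]=1$, so $\mathbb E[(Y^*)^2]\ge4n$.

Let $\gamma$ be the fraction of starts in $I_0$ with $n\notin J$. If $\gamma\le1/2$, then $\delta\ge n/4$ and the work is at least $n^2$.

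Suppose $\gamma>1/2$. Eq. (7) with $B=J$ forces $Y^*=0$ at those starts. Their orbits carry integral $\gamma$, which must be supplied by starts in $I_1\cup\dots\cup I_n$. That set has probability $n\eta$, so

$$\mathbb E[(Y^*)^2]\ge\frac{\gamma^2}{n\eta}\ge\frac{4^{n-1}}n\ge n^2 .$$

(c) From a start in $I_0$, let the rule take $n$ positive steps with probability $1/n$. In all other cases let $J=\{0\}$. Then $\delta=3/2$. Let $Y^*$ equal $2n$ on the $n$-step runs, $4n$ on starts in $I_*$, and zero otherwise. From a start in $I_0$ we have $p_0=1$ and $a_n=2$, so $Y^*$ has the form in Lemma 3(a), with $\alpha_n=n$ on the $n$-step runs. Its mean is $2$ and its second moment is $6n$. Corollary 1 with $\varepsilon=1$ and $v=6n$ gives work $O(n)$. ∎
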